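# A short convergence proof for the residual algorithm for positive definite generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `saeig` algorithm of Bello, La Cruz and Raydan treats the problem $Ax=\mu Bx$, with $A$ and $B$ symmetric positive definite, by residual steps and a nonmonotone line search. Their convergence theorem states that the gradient of the generalized Rayleigh quotient tends to zero along the iterates. We give a short proof under the same hypotheses, using the Pythagorean theorem and the expansion of one quadratic form. It needs no subsequences, compactness, Mean Value Theorem or Lipschitz estimate. It also shows that the residuals are square summable and that the iterates stay away from zero and infinity, a fact that the original argument needs but does not establish.

**Key words:** Generalized eigenvalues; Generalized Rayleigh quotient; Residual methods; Nonmonotone line search.

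## 1 Introduction

Let $A$ and $B$ be real symmetric positive definite (SPD) matrices of order $n$, and consider the problem of finding $\mu\in\mathbb{R}$ and $x\neq0$ such that

$$Ax=\mu Bx. \tag{1}$$

Gradient iterations on the Rayleigh quotient go back at least to Hestenes and Karush [5]. For large instances of (1), Bello, La Cruz and Raydan [3] derived such an iteration, called `saeig`, from the residual methods SANE [7] and DF-SANE [6]. Their main result [3, Theorem 2.1] says that the gradient of the quotient tends to zero along the iterates.

The only earlier proof that we know of is theirs. It shows that the steps tend to zero, passes to a limit point, and distinguishes two cases. In the harder case it extracts a further subsequence, applies the Mean Value Theorem to the rejected steps, and takes limits. For this to give the theorem, the iterates must stay away from zero and infinity. The level set used in [3, Proposition 2.1] ensures neither, because it is invariant under scaling.

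In this note we observe that the line search test of `saeig` is exactly a test on the Rayleigh quotient plus a multiple of $\|x\|^2$. As a result, the squared norms of the iterates increase and are bounded. One quadratic expansion shows that their increments dominate a fixed multiple of the squared residuals, and the theorem follows. Section 2 contains the whole proof and relies on no outside result. Section 3 gives two by-products.

## 2 The Algorithm and Convergence Analysis

For $x\neq0$, the generalized Rayleigh quotient and the residual are

$$r(x)=\frac{x^TAx}{x^TBx}>0,\qquad F(x)=Ax-r(x)Bx. \tag{2}$$

They satisfy

$$\nabla r(x)=\frac{2F(x)}{x^TBx},\qquad x^TF(x)=0. \tag{3}$$

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

Several of our tools are known. The orthogonality in (3) and the exact expansion of $r$ along a line are classical in the study of gradient eigensolvers; see, e.g., [5]. Arora, Li and Lyu [2, Sections 2.5 and 3.2], following Wu, Ward and Bottou [9], bound the squared gradients of a scale-invariant function by the growth of the norm of the iterates. They use a fixed stepsize, and they bound that norm through Hessian estimates and a two-phase argument.

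Bounding backtracking steps from below is also standard; see Armijo [1] and, for nonmonotone searches, Grapiglia and Sachs [4]. The analysis in [4] assumes a globally Lipschitz gradient, which a nonconstant $r$ does not have, since $\nabla r(cx)=\nabla r(x)/c$ for $c>0$. What we add is that for the test (5) below, which is of Li–Fukushima type [8], both bounds follow directly, without smoothness estimates.

The method of [3] uses positive numbers $\eta_k$ with

$$\sum_{k=0}^\infty\eta_k\le\eta<\infty, \tag{4}$$

and runs as follows.

**Algorithm 1** (`saeig` [3])**.**

**Step 0.** Fix $x_0\ne0$, $0<\alpha_{min}<\alpha_{max}<\infty$, $0<\sigma_{min}<\sigma_{max}<1$, $\gamma\in(0,1)$, and $\{\eta_k\}$ as in (4). Start with $k=0$.

**Step 1.** Compute $F_k=F(x_k)$, and terminate if $F_k=0$.

**Step 2.** Take any $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and put $t=\alpha_k$.

**Step 3.** Accept the trial point $y=x_k-tF_k$ if

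$$r(y)\le r(x_k)+\eta_k-\gamma t^2\|F_k\|^2. \tag{5}$$

Otherwise reject it, multiply $t$ by any $\sigma\in[\sigma_{min},\sigma_{max}]$, and repeat this step.

**Step 4.** Put $t_k=t$ and $x_{k+1}=y$, increase $k$ by one, and return to Step 1.

**Remark 2.1.**

(i) In [3] the trial step is written $\lambda d$, with $d=-\alpha_kF_k$ and $\lambda$ starting at $1$. Our only change is the notation $t=\lambda\alpha_k$.

(ii) Since $x_k^TF_k=0$, every trial point satisfies

$$\|y\|^2=\|x_k\|^2+t^2\|F_k\|^2. \tag{6}$$

In particular, no trial point is zero.

(iii) Step 3 ends after finitely many trials, because $\eta_k>0$ and $r(y)\to r(x_k)$ as $t\to0$.

(iv) If the algorithm terminates at $x_k$, then $\nabla r(x_k)=0$. From now on we consider runs that do not terminate, so that $F_k\ne0$ for all $k$.

We first confine the iterates between two spheres.

**Proposition 2.1.** *The iterates of Algorithm 1 satisfy $\|x_0\|\le\|x_k\|\le R$, where $R^2=\|x_0\|^2+(r(x_0)+\eta)/\gamma$.*

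*Proof.* By (6), the norms $\|x_k\|$ increase, and (5) at the accepted point reads

$$r(x_{k+1})+\gamma\|x_{k+1}\|^2\le r(x_k)+\gamma\|x_k\|^2+\eta_k.$$

Summing and using $r>0$ gives $\gamma\|x_k\|^2\le r(x_0)+\gamma\|x_0\|^2+\eta$. □

Next we show that only long steps can be rejected.

**Proposition 2.2.** *There is $\tau>0$ such that the steplengths of Algorithm 1 satisfy $t_k\ge\tau$ for all $k$.*

*Proof.* The symmetric matrix $H=A-r(x_k)B$ satisfies $Hx_k=F_k$, $x_k^THx_k=0$, and $F_k^THF_k\le\|A\|\|F_k\|^2$. Hence, if $y=x_k-tF_k$ is rejected,

$$-\gamma t^2\|F_k\|^2\,y^TBy<\big(r(y)-r(x_k)\big)\,y^TBy=y^THy\le\big(t^2\|A\|-2t\big)\|F_k\|^2.$$

Dividing by $t\|F_k\|^2$ and rearranging gives

$$t>\frac{2}{\|A\|+\gamma\,y^TBy}. \tag{7}$$

If iteration $k$ has no rejection, then $t_k\ge\alpha_{min}$. Otherwise its last rejected trial has $t\le t_k/\sigma_{min}$, so $\|y\|\le\|x_{k+1}\|/\sigma_{min}\le R/\sigma_{min}$ by (6). By (7) we may therefore take

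$$\tau=\min\left\{\alpha_{min},\ \frac{2\sigma_{min}}{\|A\|+\gamma\|B\|R^2/\sigma_{min}^2}\right\}.\qquad\square$$

The convergence theorem of [3] now follows, together with square summability.

**Theorem 2.1.** *Let $A$ and $B$ be SPD, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then $\sum_k\|F(x_k)\|^2<\infty$ and*

$$\lim_{k\to\infty}\nabla r(x_k)=0.$$

*Proof.* By (6) and Proposition 2.2, $\tau^2\|F_k\|^2\le\|x_{k+1}\|^2-\|x_k\|^2$. Summing and using Proposition 2.1,

$$\tau^2\sum_{k=0}^\infty\|F_k\|^2\le R^2-\|x_0\|^2. \tag{8}$$

Thus $F_k\to0$. Since $x_k^TBx_k\ge\|x_0\|^2/\|B^{-1}\|$, formula (3) gives $\nabla r(x_k)\to0$. □

The statement about limit points in [3] is a consequence. By Proposition 2.1, limit points of $\{x_k\}$ exist and are nonzero. The residual vanishes at each of them by continuity, so each is a stationary point of $r$ and an eigenvector of (1). As in [3], it is not asserted that the eigenvalue is the smallest one.

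## 3 Consequences for the Implementation

### 3.1 Stopping rule and backtracking

The implementation in [3] stops when $\|F_k\|/\|x_k\|\le tol$. Each index that fails this test has $\|F_k\|>tol\,\|x_0\|$. By (8), in exact arithmetic the number of such indices is at most

$$\frac{r(x_0)+\eta}{\gamma\,\tau^2\,\|x_0\|^2\,tol^2}.$$

An iteration with $m$ rejections has $\tau\le t_k\le\alpha_{max}\sigma_{max}^m$. Hence no iteration has more than $\log(\alpha_{max}/\tau)/\log(1/\sigma_{max})$ rejections.

### 3.2 Preconditioning

The experiments in [3] also use a preconditioned variant, which is not analyzed there. Given a fixed SPD matrix $M$, it replaces $F_k$ by $p_k=M^{-1}F_k$ throughout Step 3, including in (5). The conclusions of Theorem 2.1 hold for this variant as well.

To see this, put $\|v\|_M^2=v^TMv$ and fix $c\ge1$ with $\|v\|_M^2/c\le\|v\|^2\le c\|v\|_M^2$ for all $v$. Since $x_k^TMp_k=0$, identity (6) becomes

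$$\|y\|_M^2=\|x_k\|_M^2+t^2\|p_k\|_M^2. \tag{9}$$

By the acceptance test, $r+(\gamma/c)\|\cdot\|_M^2$ increases by at most $\eta_k$ at iteration $k$. Therefore

$$\|x_0\|_M^2\le\|x_k\|_M^2\le R_M^2:=\|x_0\|_M^2+c\,(r(x_0)+\eta)/\gamma.$$

With $H$ as before, $p_k^THx_k=\|p_k\|_M^2\ge\|p_k\|^2/c$. A rejected point thus satisfies

$$-\gamma t^2\|p_k\|^2\,y^TBy<y^THy\le\big(t^2\|A\|-2t/c\big)\|p_k\|^2,$$

which gives (7) with numerator $2/c$. By (9), the last rejected point of an iteration has $\|y\|_M\le R_M/\sigma_{min}$, so the $t_k$ again have a positive lower bound. Summing (9) over the accepted points gives $\sum_k\|p_k\|_M^2<\infty$. Finally, $\|F_k\|^2\le\|M\|\|p_k\|_M^2$ and $\|x_k\|^2\ge\|x_0\|_M^2/c$, so $\sum_k\|F_k\|^2<\infty$ and, by (3), $\nabla r(x_k)\to0$.
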